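# Dynamic Service Placement with Distance-Based Costs: Logarithmic Capacity Headroom Is Necessary and Sufficient for a Constant Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service instances in mobile micro-clouds must follow their users while sharing limited resources. We study how well this can be done without predictions, under arbitrary mobility, arrivals and departures. Access and migration costs are proportional to distance, the initial placement is charged as a migration, and a migration costs at least one slot of access over the same distance. An online algorithm has *headroom* $\beta$ if it may use $\beta$ times the capacity available to the offline optimum. For every network of $K$ clouds, we give a deterministic $O(1)$-competitive algorithm with headroom $O(\log K)$. We prove that this headroom is necessary in the worst case. For $1\le\beta\le(\log_2K)/9$, there are tree and line networks on which every randomized algorithm has competitive ratio $\Omega(\sqrt{(\log K)/\beta})$, even with an exact look-ahead window of any fixed size. Smaller headroom still gives good guarantees when the clouds have equal capacities and migration costs are proportional to instance sizes. For every $\beta\ge12$, we obtain ratio $O(1+(\log K)/\beta)$ deterministically on hierarchically separated trees, and $O(\log K)$ times this with randomization on any network. Finally, when capacities are replaced by time-invariant convex load costs of degree $p$, we obtain ratio $O(p)^p$ without headroom.

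**Index Terms.** Edge computing, online algorithm, competitive analysis, resource augmentation, service migration

## 1 Introduction

A mobile micro-cloud (MMC) is a small server cluster near the network edge. A service instance should run close to its users, and may have to migrate when they move. MMCs are small, so the placement of one instance affects all the others.

Wang *et al.* [1] formulated this problem for many instances that arrive and depart online. Their ultimate goal was to approach the minimum actual cost over the whole lifetime of the system. They pursued it by predicting costs within a look-ahead window and planning each instance greedily. This leaves open what can be guaranteed when nothing can be predicted, departures are unrestricted, and the clouds have hard capacities.

We study this question for distance-based costs, the kind that [1] uses to model propagation delay in its simulations. The decisive resource turns out to be spare capacity. With logarithmic headroom, no prediction is needed for a constant competitive ratio. With asymptotically less, no fixed look-ahead window gives one.

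### 1.1 Related Work

For polynomial costs of degree $p$, the analysis in [1] gives a ratio approaching $p^p$ as the number of instances grows. It compares predicted costs within one window and assumes a bounded number of unpredictable departures per slot. Its costs may vary with time and may be nonlinear in the migration volume, which we do not allow. Other work on edge service migration uses Markov mobility models [2], Lyapunov optimization [3], or divisible workloads with parameter-dependent ratios [4].

A single instance without load effects is the page migration problem, which has a constant competitive ratio [5], [6]. Migration with limited memory was studied by Albers and Koga [7] for direct-mapped memories. Bartal [8] obtained a randomized ratio polylogarithmic in the network size and total memory, without headroom. Both papers consider a fixed set of identical pages. In online transportation, requests arrive but neither move nor depart, and doubling the capacities gives a constant ratio [9]. Our lower bound shows that no constant factor suffices once departures are allowed.

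Dynamic matching and load balancing with reassignments are studied in [10]–[14]. In particular, logarithmic overload permits constant amortized reassignment in restricted assignment [11], [12], and constant overload permits polylogarithmic competitive recourse [14]. In these results, the cost of a reassignment does not depend on the distance moved.

The closest lower bounds concern other problems. For cooperative caching with replicas in a hierarchy of depth $H$, Li *et al.* [15] proved a constant ratio with headroom $O(H)$ and a lower bound $\Omega(\log(H/\beta))$. Bienkowski *et al.* [16] proved $\Omega(\log H)$ for the server problem with extra servers. Our lower bound is polynomial in $H/\beta$.

We use several known ideas:

- Section 3 adapts the phases of Move-To-Min [5].
- Section 4 combines levels and rebuilding [11], [12], exponential prices [17], and rent as in Landlord [18].
- Section 5 uses projections [19], a quadratic potential on a tree as in [20], and random tree embeddings [8], [21].
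- Section 6 lets the offline solution profit from random fluctuations at many scales, as in [22]. Here it must do so without exceeding any capacity.

### 1.2 Main Contributions

All results are for the cost model of Section 2.

1. We give a deterministic *constant-competitive algorithm* with headroom $O(\log K)$ on every network (Proposition 1). Capacities, instance sizes and migration weights may all be heterogeneous.
2. For time-invariant convex load costs of degree $p$, the same method has ratio $O(p)^p$ *against the actual optimum over the entire horizon* (Proposition 2).
3. For equal capacities, migration weights proportional to sizes, and any $\beta\ge12$, we obtain ratio $O(1+(\log K)/\beta)$ on hierarchically separated trees. On general networks, this gives a randomized $O(\log^2K)$-competitive algorithm with *constant headroom* (Proposition 3).
4. We prove a *lower bound* $\Omega(\sqrt{(\log K)/\beta})$ for $1\le\beta\le(\log_2K)/9$, which survives randomization and any fixed look-ahead (Proposition 4). The headroom in the first result is therefore optimal up to a constant factor.

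Section 2 formulates the problem, and Section 3 removes user mobility from it. Sections 4 and 5 present the algorithms. Section 6 gives the lower bound, and Section 7 concludes.

## 2 Problem Formulation

The network is a metric space $(X,d)$. The clouds $k\in\{1,\dots,K\}$, with $K\ge2$, are distinct points of $X$. Time is slotted, and every input is finite.

### 2.1 Definitions

#### 2.1.1 Service Instances

Instance $i$ arrives at the beginning of a slot and reveals its *size* $a_i>0$, *migration weight* $b_i>0$ and *origin* $o_i\in X$. The origin is where its initial state resides, such as a user device or an image store. The instance departs at the end of some slot without notice.

In each slot $t$ in which it runs, its users generate a finitely supported *demand* $r_{i,t}:X\to[0,\infty)$. Demands may change arbitrarily between slots. As in page migration, we assume the following throughout.

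**Assumption 1.** $\sum_x r_{i,t}(x)\le b_i$ for all $i$ and $t$.

#### 2.1.2 Service Configurations

A *configuration* $\pi$ assigns each running instance to a single cloud $\pi_i(t)$ in each slot. The *load* $y_k(t)$ is the total size assigned to cloud $k$. An online algorithm chooses $\pi(t)$ knowing only the past and the arrivals of slot $t$.

#### 2.1.3 Costs

Set $\pi_i=o_i$ in the slot before $i$ arrives. The *network cost* is

$$
\mathcal N(\pi)=\sum_i\sum_{t:\,i\text{ runs}}\Big[\sum_x r_{i,t}(x)\,d(x,\pi_i(t))+b_i\,d(\pi_i(t-1),\pi_i(t))\Big].
$$

We consider two ways in which the instances interact.

- **Capacity model.** Cloud $k$ has capacity $C_k\in(0,\infty)$. A configuration is *feasible* if $y_k(t)\le C_k$ always holds, and we only consider inputs that have a feasible configuration. A backend cloud is a cloud with a very large capacity.
- **Load-cost model.** There are no capacities, and the cost is $\mathcal N+\mathcal L$, where $\mathcal L(\pi)=\sum_t\sum_ku_k(y_k(t))$. Each $u_k$ is finite, convex, zero at $0$ and positive elsewhere. It has *degree* $p\ge1$, meaning that $u_k(\lambda y)\le\lambda^pu_k(y)$ for all $\lambda\ge1$. This includes nonzero polynomials of degree at most $p$ with nonnegative coefficients and no constant term.

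*Remark:* The initial placement has to be charged. Otherwise, the optimum could start an instance at the cloud where its users will later appear and pay nothing.

### 2.2 Our Goal

Let $\pi^*$ be an optimal offline configuration, which must be feasible in the capacity model. An algorithm has *headroom* $\beta$ if its loads always satisfy $y_k(t)\le\beta C_k$.

An algorithm is *$\Gamma$-competitive* if, on every input, its expected cost is at most $\Gamma$ times the cost of $\pi^*$ plus a constant independent of the input. It is *strictly* competitive if that constant is zero. Inputs do not depend on the algorithm's random choices. Our goal is to determine how $\Gamma$ depends on $\beta$.

## 3 Reduction to Instances without Users

A *job* is an instance that has no demand and whose origin is a cloud. The network cost of a set of jobs is

$$\mathcal J(\pi)=\sum_jb_j\ell_j,$$

where $\ell_j$ is the length of the path of job $j$, starting from $o_j$. Starred quantities refer to $\pi^*$.

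Divide the lifetime of instance $i$ into *epochs*. An epoch ends with the first slot in which its accumulated demand reaches $b_i$, or when $i$ departs. Replace each epoch by a job with size $a_i$ and weight $b_i$. The origin of the first job is the cloud nearest to $o_i$. The origin of each later job is a cloud that minimizes the access cost of the preceding epoch's demand.

This transformation is online. It identifies configurations of instances with configurations of jobs and preserves all loads.

**Lemma 1 (Removing Mobility).** *For any two configurations $\pi$ and $\pi^*$,*

$$\mathcal J(\pi^*)\le5\,\mathcal N(\pi^*),\qquad \mathcal N(\pi)\le4\,\mathcal J(\pi)+19\,\mathcal N(\pi^*).$$

*Proof.* See Appendix A. ∎

It therefore suffices to design algorithms for jobs.

## 4 Online Service Placement with Logarithmic Headroom

### 4.1 Procedure

**Shelves.** Cloud $k$ has a *shelf* $(k,e)$ for every integer $e$. Its price per unit size is $2^e$, and its nominal size is

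$$
S_{k,e}=\begin{cases}
C_k\cdot\mathbf 1[2^eC_k\ge1] & \text{in the capacity model},\\
\sup\{y\ge0:u_k(y)\le2^ey\} & \text{in the load-cost model}.
\end{cases}
$$

Each running job $j$ lies on one shelf, whose index we denote by $e(j)$. The *total price* is $P=\sum_ja_j2^{e(j)}$.

**Budgets.** Job $j$ has a nondecreasing *budget* $B_j$, which determines how far from its origin it may be placed. Let $\delta$ be the smallest distance between two clouds. If $B_j<8b_j\delta$, the job has *class* $-\infty$ and *radius* $\rho_j=0$. Otherwise its class and radius are

$$g=\lfloor\log_8(B_j/a_j)\rfloor,\qquad \rho_j=8^ga_j/b_j,$$

so that $b_j\rho_j\le B_j<8b_j\rho_j$.

The initial budget is zero in the load-cost model. In the capacity model, it is $8b_j$ times the distance from $o_j$ to the nearest cloud with $C_k\ge a_j$.

**Insertion.** Shelf $(k,e)$ is *usable* by $j$ if $d(o_j,k)\le\rho_j$ and $a_j\le S_{k,e}$. It is *open* for class $g$ if the jobs of classes at least $g$ on it have total size less than $8S_{k,e}$. To *insert* a job, we put it on a usable open shelf of smallest index.

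Such a shelf exists. The usable indices are bounded below, and on some cloud all sufficiently high shelves are usable and empty.

**Counters.** Let $m_g(>e)$ be the total size of class-$g$ jobs on shelves of index greater than $e$. The counter $\kappa_g(e)$ is the total size of all removals of jobs of classes at least $g$ from shelves of index $e$ since this counter was last reset. Removals count regardless of their cause.

> **Algorithm 1: Repair**
>
> For each class $g$ that is present, in decreasing order:
>
> 1. *Evict.* While some shelf $(k,e)$ holds a class-$g$ job and more than $18S_{k,e}$ total size of classes at least $g$, remove all its class-$g$ jobs and insert them again.
> 2. *Rebuild.* While some $e$ satisfies $0<m_g(>e)<\kappa_g(e)$, remove all class-$g$ jobs of index greater than $e$, reset $\kappa_g(e')$ for all $e'\ge e$, and then insert those jobs again.

> **Algorithm 2: Placement in one slot**
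>
> 1. Remove the departed jobs, insert the new jobs, and repair.
> 2. Run an internal clock, during which each $B_j$ grows at rate $a_j2^{e(j)}$. Whenever jobs change class, remove them under their old classes, insert them under their new classes, and repair.
> 3. In the capacity model, run the clock only while $P>8K$, and output the final placement.
> 4. In the load-cost model, run the clock for one unit of time, and output the placement of smallest $P$ held during that time. The next slot continues from the final internal state.

We call the growth of a budget *rent*.

*Complexity:* An insertion of a class-$g$ job leaves less than $9S_{k,e}$ of classes at least $g$ on its shelf. Hence a repair evicts each class from each shelf at most once. Successive rebuilds of a class within a repair use strictly decreasing indices, among the finitely many with a positive counter. Work on one class does not affect the conditions for higher classes. Every repair therefore ends with neither rule applicable. Appendix B bounds the sum of the budgets by a constant times the optimal cost, so the number of class changes of job $j$ is at most logarithmic in the ratio of that cost to $b_j\delta$.

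### 4.2 Performance Analysis

**Proposition 1 (Hard Capacities).** *In the capacity model, on every network, Algorithm 2 is strictly $O(1)$-competitive with headroom $18\log_2K+26$. The ratio is an absolute constant.*

**Proposition 2 (Load Costs).** *In the load-cost model with degree $p$, let $\beta=72p$. On every network, Algorithm 2 satisfies*

$$
\mathcal N(\pi)+\sum_t\sum_k\beta\,u_k\big(y_k(t)/\beta\big)\le O(1)\cdot\big(\mathcal N(\pi^*)+\mathcal L(\pi^*)\big),
$$

*with an absolute constant. In particular, it is strictly $O((72p)^{p-1})$-competitive.*

*Proof.* See Appendix B for both propositions. ∎

*Intuitive explanation:* Suppose a job pays a high price although the optimum keeps it on a cheap cloud. That cloud may lie outside the job's radius, in which case the optimum's travel pays for the rent. Otherwise, the cheap shelf was crowded when the job was inserted. If it is still crowded, its occupants account for the job's price. If it has emptied, the removals pay for a rebuild.

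## 5 Online Service Placement with Small Headroom

In this section, we consider the capacity model under an additional assumption.

**Assumption 2.** There is a constant $D$ such that $b_i=Da_i$ for all $i$. Moreover, $a_i\le\min_kC_k$ for all $i$.

We choose units so that $D=1$ and $\min_kC_k=1$, and write $\Lambda=\sum_kC_k$. For equal capacities, $\Lambda=K$ and the bound on sizes follows from feasibility.

### 5.1 Definitions

A *hierarchically separated tree* (HST) is a rooted tree whose leaves are the clouds. Each node $v$ has a label $\Delta_v$, which is zero exactly at the leaves. Writing $c^+$ for the parent of $c$, we require $\Delta_c\le\Delta_{c^+}/9$. The distance between two clouds is the label of their lowest common ancestor.

Let $C_v$ be the total capacity below $v$. For a real vector $\mu$ indexed by the clouds, let $\mu(v)$ be its sum below $v$, and let $\bar\mu(v)=\mu(v)/C_v$. Define

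$$
h_c(\mu)=C_c\big(\bar\mu(c)-\bar\mu(c^+)\big),\qquad
\langle\mu,\mu'\rangle=\sum_{c\ne\text{root}}\frac{\Delta_{c^+}}{C_c}\,h_c(\mu)\,h_c(\mu').
$$

The numbers $h_c(\mu)$ sum to zero over the children of each node. Conversely, any numbers with this property determine a unique zero-sum vector. Thus $\langle\cdot,\cdot\rangle$ is an inner product on the zero-sum vectors.

For $\beta\ge12$, put $\gamma=(\beta-8)/2\ge2$ and

$$
Q=\big\{\mu:\ |\bar\mu(k)|\le\gamma\text{ for all clouds }k,\quad |\bar\mu(c)-\bar\mu(c^+)|\le2\text{ for all }c\ne\text{root}\big\}.
$$

Each job has a radius $\rho_j$, initially zero. Its *anchor* is the highest ancestor of $o_j$, possibly $o_j$ itself, whose label is at most $\rho_j$. The job is always placed in the subtree of its anchor. It *belongs to* $v$ if its anchor lies in the subtree of $v$. A job that is placed in that subtree but does not belong to $v$ is a *guest* of $v$.

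At each internal node, we call one child of largest capacity the *main* child, and the others *minor*.

### 5.2 Procedure

The algorithm maintains a *target* vector $\nu_t$, with $\nu_0=0$, whose entries may be fractional or negative. Let $\mathbf 1_k$ be the unit vector of cloud $k$. Let $s_t$ be the sum of $a_j\mathbf 1_{o_j}$ over the jobs arriving in slot $t$, minus the same sum over the jobs that departed after slot $t-1$. With $y$ denoting the current load vector, the *excess* of node $c$ is $\xi_c=h_c(y-\nu_t)$.

> **Algorithm 3: Placement on an HST in slot $t$**
>
> 1. Remove the departed jobs and put the new jobs at their origins.
> 2. While the jobs belonging to some node $v$ have total size greater than $2C_v$, increase their radii at unit rate until an anchor changes.
> 3. Set $\nu_t=\nu_{t-1}+s_t+f_t$, where $f_t$ is the zero-sum vector that minimizes $\langle f_t,f_t\rangle$ subject to $\nu_t\in Q$.
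> 4. Visit the internal nodes from the root downward. At each node:
>    - (a) While a minor child $c$ has a guest and $\xi_c>3$, move one of its guests to any cloud below the main child.
>    - (b) While a minor child $c$ has $\xi_c<0$ and the main child has a guest, move one such guest to any cloud below $c$.

*Complexity:* Step 3 is a convex quadratic program in $K$ variables. It is feasible because the load vector of $\pi^*$ lies in $Q$ and has the required sum. Step 4 moves each job at most twice at each node.

### 5.3 Performance Analysis

**Proposition 3 (Small Headroom).** *Consider the capacity model under Assumption 2, and let $\beta\ge12$.*

1. *On every HST, Algorithm 3 has headroom $\beta$ and is $O(1+(\log\Lambda)/\beta)$-competitive.*
2. *On every network, there is a randomized algorithm that has headroom $\beta$ with probability one and is $O\big(\log K\cdot(1+(\log\Lambda)/\beta)\big)$-competitive.*

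*The additive constant is $O(K)$ times the largest distance between clouds.*

*Proof.* See Appendix C. ∎

*Intuitive explanation:* Relieving an overloaded cloud shifts load at every level of the tree, which costs a factor $\log\Lambda$. It also brings the target closer to the optimum's load vector, at a rate proportional to $\beta$. The second family of constraints in $Q$ limits how much of this progress one move of the optimum can undo.

## 6 Necessary Amount of Headroom

**Proposition 4 (Lower Bound).** *Let $K$ be a power of two and $1\le\beta\le(\log_2K)/9$. There is an HST with $K$ clouds of capacity one on which every randomized algorithm with headroom $\beta$ has competitive ratio*

$$\Omega\Big(\sqrt{(\log K)/\beta}\Big).$$

*This holds even if all instances are jobs of the same size and weight, departure times are announced on arrival, and the algorithm sees the exact input for any fixed number of future slots. It also holds for a set of $K$ clouds on a line.*

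*Proof.* See Appendix D. ∎

The construction nests batches of jobs along a random path of the tree, and lower parts of the path change more often. An online algorithm must keep moving load away from the path. The offline solution knows which branch at each level will be used slightly more often, and a small shift at each of many levels nearly clears the path.

**Corollary 1.** *In the capacity model, the smallest headroom that permits a constant competitive ratio on all networks with $K$ clouds is $\Theta(\log K)$. On HSTs with equal capacities, under Assumption 2, for $K$ a power of two and $12\le\beta\le(\log_2K)/9$, the best worst-case ratio lies between*

$$\Omega\Big(\sqrt{(\log K)/\beta}\Big)\quad\text{and}\quad O\big((\log K)/\beta\big).$$

*Both statements hold for deterministic and for randomized algorithms.*

*Proof.* Combine Propositions 1, 3 and 4. ∎

## 7 Conclusions

For distance-based costs, a constant competitive ratio against the actual long-run optimum is achievable without predictions and without restrictions on departures. In the capacity model, it requires logarithmic headroom in the worst case, and no fixed look-ahead window can replace that headroom.

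The exact trade-off below this threshold remains open. On HSTs, the exponent of $(\log K)/\beta$ lies between $1/2$ and $1$, and on general networks our upper bound loses a further factor $\log K$. We have not optimized the constants, which are large. Migration costs that depend on link congestion are outside our model.

## References

[1] S. Wang, R. Urgaonkar, T. He, K. Chan, M. Zafer, and K. K. Leung, "Dynamic service placement for mobile micro-clouds with predicted future costs," *IEEE Trans. Parallel Distrib. Syst.*, 2017. arXiv:1503.02735.

[2] S. Wang, R. Urgaonkar, M. Zafer, T. He, K. Chan, and K. K. Leung, "Dynamic service migration in mobile edge computing based on Markov decision process," arXiv:1506.05261.

[3] T. Ouyang, Z. Zhou, and X. Chen, "Follow me at the edge: Mobility-aware dynamic service placement for mobile edge computing," *IEEE J. Sel. Areas Commun.*, 2018.

[4] L. Wang, L. Jiao, J. Li, and M. Mühlhäuser, "Online resource allocation for arbitrary user mobility in distributed edge clouds," in *Proc. ICDCS*, 2017.

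[5] B. Awerbuch, Y. Bartal, and A. Fiat, "Competitive distributed file allocation," in *Proc. STOC*, 1993.

[6] M. Bienkowski, J. Byrka, and M. Mucha, "Dynamic beats fixed: On phase-based algorithms for file migration," in *Proc. ICALP*, 2017.

[7] S. Albers and H. Koga, "Page migration with limited local memory capacity," in *Proc. WADS*, 1995.

[8] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. FOCS*, 1996.

[9] B. Kalyanasundaram and K. Pruhs, "The online transportation problem," *SIAM J. Discrete Math.*, 2000.

[10] V. Gupta, R. Krishnaswamy, and S. Sandeep, "Permutation strikes back: The power of recourse in online metric matching," arXiv:1911.12778.

[11] S. Phillips and J. Westbrook, "Online load balancing and network flow," in *Proc. STOC*, 1993.

[12] J. Westbrook, "Load balancing for response time," *J. Algorithms*, 2000.

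[13] R. Krishnaswamy, S. Li, and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," in *Proc. STOC*, 2023.

[14] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *Proc. FOCS*, 2023.

[15] X. Li, C. G. Plaxton, M. Tiwari, and A. Venkataramani, "Online hierarchical cooperative caching," *Theory Comput. Syst.*, 2006.

[16] M. Bienkowski, J. Byrka, C. Coester, and Ł. Jeż, "Unbounded lower bound for k-server against weak adversaries," in *Proc. STOC*, 2020.

[17] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

[18] N. E. Young, "On-line file caching," *Algorithmica*, 2002.

[19] N. Buchbinder, A. Gupta, M. Molinaro, and J. Naor, "k-servers with a smile: Online algorithms via projections," in *Proc. SODA*, 2019.

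[20] N. Bansal and C. Coester, "Online metric allocation," arXiv:2111.15169.

[21] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.

[22] S. Bubeck, C. Coester, and Y. Rabani, "The randomized k-server conjecture is false!" in *Proc. STOC*, 2023.

## Appendix A: Proof of Lemma 1

Fix an instance with weight $b$ and origin $o$, and let $w_n$ be the origin of its $n$th job. Under $\pi^*$, let $z_0$ be its first cloud and $z_n$ its last cloud in epoch $n$. Put $c_0=b\,d(o,z_0)$. For $n\ge1$, let $c_n$ be its cost under $\pi^*$ in epoch $n$, excluding $c_0$.

By Assumption 1, an epoch has total demand less than $2b$. Every position of $\pi^*$ in epoch $n$ is within that epoch's migration distance of both $z_{n-1}$ and $z_n$. Serving the whole epoch from either of these clouds therefore costs at most $2c_n$.

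If epoch $n\ge1$ has a successor, its demand is at least $b$, and serving it from $w_{n+1}$ also costs at most $2c_n$. The triangle inequality, summed over this demand, gives

$$b\,d(w_{n+1},z_n)\le4c_n.\tag{1}$$

This also holds for $n=0$, because $d(o,w_1)\le d(o,z_0)$. Hence job $n$ costs at most $4c_{n-1}+c_n$ under $\pi^*$, which proves the first inequality.

Let $J_n$ be the cost of job $n$ under $\pi$. Routing the demand through $z_{n-1}$ and $w_n$ bounds the access cost of $\pi$ in epoch $n$ by $2c_n+8c_{n-1}+2J_n$.

For migration, route the instance from $o$ to $w_1$, along the path of job 1, back to $w_1$, on to $w_2$, and so forth. By (1), $b\,d(w_n,w_{n+1})\le4c_{n-1}+5c_n$. The migration cost is thus at most

$$c_0+\sum_{n\ge1}(2J_n+4c_{n-1}+5c_n).$$

Adding the two bounds and summing over instances proves the second inequality. ∎

## Appendix B: Proof of Propositions 1 and 2

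We first prove three lemmas. After a repair, every shelf holds at most $18S_{k,e}$, since the eviction rule does not apply to the lowest class on it.

**Lemma 2.** *With $B_j$ denoting final budgets, $\mathcal J(\pi)\le8\sum_jB_j$.*

*Proof.* Let $A_g$ be the total size of the jobs that ever have class $g$. Let $E_g$ and $R_g$ be the total sizes reinserted by evictions and rebuilds of class $g$. The total size of class-$g$ insertions is $I_g=A_g+E_g+R_g$. Write $I_{>g}=\sum_{g'>g}I_{g'}$.

Consider an eviction of class $g$ from $(k,e)$. Just after the last class-$g$ insertion there, the shelf held less than $9S_{k,e}$ of classes at least $g$. So less than $9S_{k,e}$ is evicted, while more than $9S_{k,e}$ of higher classes has been inserted there since. These time intervals are disjoint for different evictions of class $g$ from the same shelf. Hence $E_g\le I_{>g}$.

A rebuild at index $e$ reinserts less than $\kappa_g(e)$ and resets this counter. Each removal therefore pays for at most one rebuild of class $g$. Removals made by class-$g$ rebuilds are erased at once from the class-$g$ counters. The other removals counted are those of higher classes, exits from class $g$, and class-$g$ evictions. Hence $R_g\le I_{>g}+A_g+E_g$, and

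$$I_g\le2A_g+3I_{>g}.$$

Let $W=\sum_g8^gI_g$, summed over finite classes. Then $W\le2\sum_g8^gA_g+\frac37W$. Also $\sum_g8^gA_g\le\frac87\sum_jB_j$, so $W\le4\sum_jB_j$.

Charge each insertion a round trip from the job's origin. This costs at most $2b_j\rho_j=2\cdot8^ga_j$ for a finite class, and nothing for class $-\infty$. The output positions of a job form a subsequence of its internal positions, so $\mathcal J(\pi)\le2W$. ∎

Now fix a slot $t$. For each cloud with $y_k^*(t)>0$, let $e_k$ be the smallest index with $y_k^*(t)\le S_{k,e_k}$, and put $P^*=\sum_k2^{e_k}y_k^*(t)$. The definition of the shelves gives

$$
P^*\le2K\ \ \text{(capacity model)},\qquad P^*\le2\sum_ku_k(y_k^*(t))\ \ \text{(load-cost model)}.\tag{2}
$$

Call job $j$ *outside* if $d(o_j,\pi_j^*(t))>\rho_j$. Let $P_{\rm out}$ be the part of $P$ due to outside jobs.

**Lemma 3.** *After every repair, $P\le2P_{\rm out}+2P^*$.*

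*Proof.* Fix $e$. Let $m(e)$ and $m(>e)$ be the total sizes at index $e$ and above index $e$. We divide the jobs with $e(j)>e$ into four groups, assigning each job to the first group that applies. Write $k=\pi_j^*(t)$.

1. The job is outside. Denote the total size of this group by $m_{\rm out}(>e)$.
2. We have $e_k>e$. This group has size at most $\sum_{k:e_k>e}y_k^*(t)$.
3. Shelf $(k,e)$ now holds at least $4S_{k,e}$. Since $y_k^*(t)\le S_{k,e}$, this group has size at most $m(e)/4$.
4. All remaining jobs.

Let $j$ be a class-$g$ job in the fourth group. Shelf $(k,e)$ is usable by $j$, because $j$ is not outside and $a_j\le y_k^*(t)\le S_{k,e}$. The class and radius of $j$ have not changed since its last insertion. At that time, the shelf must therefore have held at least $8S_{k,e}$ of classes at least $g$, and more than $4S_{k,e}$ has been removed since.

The counter $\kappa_g(e)$ has not been reset in the meantime, because a reset would have been followed by a new insertion of $j$. Summing over the distinct clouds $k$, the class-$g$ jobs of the fourth group have total size at most $\kappa_g(e)/4$. If there is any such job, then $\kappa_g(e)\le m_g(>e)$, because the rebuild rule does not apply. The fourth group thus has size at most $m(>e)/4$.

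Altogether,

$$m(>e)\le m_{\rm out}(>e)+\sum_{k:e_k>e}y_k^*(t)+\frac{m(e)}4+\frac{m(>e)}4.$$

Multiply by $2^e$ and sum over all integers $e$. Since $\sum_{e<e'}2^e=2^{e'}$, we obtain $P\le P_{\rm out}+P^*+P/2$. ∎

**Lemma 4.** *The initial budget of job $j$, plus all the rent it pays while outside, is at most $8b_j\ell_j^*$.*

*Proof.* The initial budget satisfies the bound, because in the capacity model $\pi^*$ places $j$ on a cloud with $C_k\ge a_j$. Whenever $j$ is outside, $\ell_j^*>\rho_j$ and $\ell_j^*\ge\delta$. Then $B_j<8b_j\ell_j^*$, whether the class of $j$ is finite or not. Budgets never decrease, so the claim follows. ∎

**Proof of Proposition 1.** While the clock runs, $P>8K$. Lemma 3 and (2) give $P\le2P_{\rm out}+P/2$, so $P\le4P_{\rm out}$. By Lemma 4,

$$\sum_jB_j\le32\,\mathcal J(\pi^*).$$

In particular, the clock stops in every slot after finitely many class changes. Lemma 2 gives $\mathcal J(\pi)\le256\,\mathcal J(\pi^*)$, and Lemma 1 then gives a constant ratio for $\mathcal N$.

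When the clock stops, $P\le8K$. Cloud $k$ has at most $\log_2K+1$ shelves with $1\le2^eC_k\le K$, and each holds at most $18C_k$. Its lower shelves are empty. Its higher shelves have prices above $K/C_k$, so together they hold at most $8C_k$. Its load is therefore at most $(18\log_2K+26)C_k$. ∎

**Proof of Proposition 2.** By Lemmas 3 and 4 and by (2), the total rent satisfies

$$\sum_jB_j\le16\,\mathcal J(\pi^*)+4\,\mathcal L(\pi^*).\tag{3}$$

Lemmas 1 and 2 now bound $\mathcal N(\pi)$ as required. The total price of the placement output in a slot is at most the rent of that slot.

Consider a cloud $k$ with output load $y>0$, and let $P_k$ be its share of the total price. Put $z=y/\beta$, and choose the integer $e_0$ with

$$2^{e_0}<u_k(z)/z\le2^{e_0+1}.$$

Suppose $i\ge0$ and $0<z'\le S_{k,e_0-i}$. Since $u_k(x)/x$ is nondecreasing, $z'<z$. Hence

$$2^{e_0}z<u_k(z)\le(z/z')^pu_k(z')\le(z/z')^p\,2^{e_0-i}z.$$

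It follows that $S_{k,e_0-i}\le2^{-i/p}z$. Since $\sum_{i\ge0}2^{-i/p}\le2p$, the shelves of index at most $e_0$ hold at most $36pz=y/2$.

The remaining load pays at least $2^{e_0+1}$ per unit, so $P_k\ge\frac\beta2u_k(y/\beta)$. Summing over clouds and slots and using (3) proves the stated inequality. The competitive ratio follows from $u_k(y)\le\beta^pu_k(y/\beta)$. ∎

## Appendix C: Proof of Proposition 3

Define $\|\mu\|=\sum_{c\ne\text{root}}\Delta_{c^+}|h_c(\mu)|$. We first record two facts.

**Moving one unit.** Let clouds $k\ne l$ have lowest common ancestor $v$, and consider $\mu=\mathbf 1_k-\mathbf 1_l$. The sum of $|h_c(\mu)|$ over the children of a node is $2$ at $v$. It is at most $2$ at each lower node on the paths to $k$ and $l$, and zero elsewhere. The lower nodes therefore contribute at most $4\Delta_v(9^{-1}+9^{-2}+\cdots)=\Delta_v/2$, and

$$\|\mathbf 1_k-\mathbf 1_l\|\le\tfrac52\,d(k,l).\tag{4}$$

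**Normals of the constraints.** For a non-root node $c$, define the zero-sum vector $g_c$ by

$$h_{c'}(g_c)=\frac{\mathbf 1[c'=c]-C_{c'}/C_{c^+}}{\Delta_{c^+}}$$

for the children $c'$ of $c^+$, and $h_{c'}(g_c)=0$ for all other nodes. Direct calculation gives

$$\langle g_c,\mu\rangle=\bar\mu(c)-\bar\mu(c^+),\qquad \|g_c\|=2\Big(1-\frac{C_c}{C_{c^+}}\Big)\le2\min\Big\{1,\ \ln\frac{C_{c^+}}{C_c}\Big\}.$$

Let $G_k$ be the sum of $g_c$ over the non-root nodes on the path from the root to cloud $k$. Then $\|G_k\|\le2\ln\Lambda$, and $\langle G_k,\mu\rangle=\bar\mu(k)$ for every zero-sum $\mu$.

**Lemma 5.** *With $R=2+2\ln\Lambda/(\gamma-1)$, we have $\sum_t\|f_t\|\le15R\,\mathcal J(\pi^*)$.*

*Proof.* The optimality conditions of Step 3 give

$$f_t=-\sum_k\lambda_kG_k-\sum_c\lambda'_cg_c.$$

Here $\lambda_k\ne0$ only if $\bar\nu_t(k)=\gamma\operatorname{sgn}\lambda_k$, and $\lambda'_c\ne0$ only if $\bar\nu_t(c)-\bar\nu_t(c^+)=2\operatorname{sgn}\lambda'_c$.

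Let $y_t^*$ be the load vector of $\pi^*$, and put $z_t=\nu_t-y_t^*$, which has sum zero. All values $\bar y_t^*(v)$ lie in $[0,1]$, so

$$-\langle f_t,z_t\rangle\ge(\gamma-1)\sum_k|\lambda_k|+\sum_c|\lambda'_c|\ge\|f_t\|/R.\tag{5}$$

Put $f_t^*=y_t^*-y_{t-1}^*-s_t$. This is a sum of terms $a_j(\mathbf 1_k-\mathbf 1_l)$. There is one term for each placement or migration of $\pi^*$. There is also one for each departure, which joins the job's last cloud to its origin. By (4), $\sum_t\|f_t^*\|\le5\,\mathcal J(\pi^*)$.

We have $z_0=0$ and $z_t-z_{t-1}=f_t-f_t^*$. Summing the inequality

$$\langle z_t-z_{t-1},z_t\rangle\ge\tfrac12\langle z_t,z_t\rangle-\tfrac12\langle z_{t-1},z_{t-1}\rangle$$

gives $\sum_t\langle f_t-f_t^*,z_t\rangle\ge0$. Moreover, $|h_c(z_t)|\le3C_c$ because $\nu_t\in Q$. Therefore

$$-\sum_t\langle f_t,z_t\rangle\le-\sum_t\langle f_t^*,z_t\rangle\le3\sum_t\|f_t^*\|\le15\,\mathcal J(\pi^*).$$

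Combining this with (5) proves the lemma. ∎

**Lemma 6.** *The final radii satisfy $\sum_ja_j\rho_j\le2\,\mathcal J(\pi^*)$.*

*Proof.* Suppose Step 2 is acting on $v$. By feasibility, $v$ is not the root, and $\pi^*$ places more than half of the size belonging to $v$ outside the subtree of $v$. Each such job has $\ell_j^*\ge\Delta_{v^+}>\rho_j$. Thus at least half of the growth of $\sum_ja_j\rho_j$ comes from jobs with $\rho_j<\ell_j^*$. That growth totals at most $\sum_ja_j\ell_j^*=\mathcal J(\pi^*)$. ∎

**Proof of Proposition 3.**

*Headroom.* Step 4 moves only guests between siblings, so every job remains below its anchor. After a node is processed, each minor child with a guest has excess at most $3$. If the main child has a guest, all minor children have nonnegative excess, so the main child has excess at most $0$. Moves at lower nodes preserve these properties.

Fix a cloud $k$. Let $v$ be the lowest node without a guest on the path from the root to $k$. It exists because the root has no guest. By Step 2, $\bar y(v)\le2$. Summing over the path nodes $c$ strictly below $v$,

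$$\bar y(k)=\bar y(v)+\bar\nu_t(k)-\bar\nu_t(v)+\sum_c\frac{\xi_c}{C_c}\le2+2\gamma+3\sum_{c\text{ minor}}\frac1{C_c}.$$

The capacities of successive minor nodes at least double going upward, and each is at least one. The last sum is thus at most $2$, which gives $\bar y(k)\le2\gamma+8=\beta$.

*Cost.* Use the potential

$$\Psi=\sum_{c\text{ minor}}\Delta_{c^+}\operatorname{dist}(\xi_c,[1,2]).$$

There are $K-1$ minor nodes, so initially $\Psi\le K\Delta_{\rm root}$. Changing $y-\nu$ by $\mu$ increases $\Psi$ by at most $\|\mu\|$. An arrival leaves $y-\nu$ unchanged. By (4), the departure of $j$ increases $\Psi$ by at most $\frac52a_j\rho_j$. Adding $f_t$ increases it by at most $\|f_t\|$.

A move of size $a\le1$ at node $v$ in Step 4 costs $a\Delta_v$. It reduces the term of the minor child by exactly $a\Delta_v$. By the calculation preceding (4), it increases the lower terms by at most $a\Delta_v/2$. Each move thus reduces $\Psi$ by at least half its cost. Lemmas 5 and 6 give

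$$\mathcal J(\pi)\le2K\Delta_{\rm root}+(10+30R)\,\mathcal J(\pi^*).$$

Since $R=O(1+(\log\Lambda)/\beta)$, Lemma 1 proves the first part.

*General networks.* By [21], every $K$-point metric has a random HST embedding that contracts no distance and expands each distance by $O(\log K)$ in expectation. Its root label is at most a constant times the diameter. Separation $9$ is obtained by rounding labels up to powers of $9$ and merging adjacent nodes with equal labels.

Apply the reduction of Section 3 in the original metric, sample one tree for the clouds, and run Algorithm 3 on the jobs. The headroom bound holds for every tree. The expected tree cost of $\pi^*$ is $O(\log K)\,\mathcal J(\pi^*)$, and the algorithm's true job cost is at most its tree cost. Lemma 1 proves the second part. ∎

## Appendix D: Proof of Proposition 4

### D.1 Construction

Let $H=\log_2K$, $N=\lceil8\beta\rceil$ and $q=\lfloor H/N\rfloor$. Then $q\ge1$ and $q\ge H/(18\beta)$. For $\ell=1,\dots,H$, let $m(\ell)\in\{1,\dots,q\}$ be congruent to $\ell$ modulo $q$, and define

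$$n_\ell=\Big\lfloor\frac{m(\ell)+500}{24}\Big\rfloor,\qquad T_0=1,\qquad T_\ell=n_\ell T_{\ell-1},\qquad \Delta_\ell=\frac{T_{\ell-1}}{2^\ell}.$$

The network is a complete binary tree of height $H$, with label $\Delta_\ell$ at height $\ell\ge1$. Since $n_\ell\ge20$, it is an HST.

The input lasts $T$ slots, where $T$ is an arbitrarily large multiple of $T_H$. A *level-$\ell$ round* is an aligned interval of $T_\ell$ slots. Each such round has an *active node* of height $\ell$. For level $H$, this is the root. Each of the $n_\ell$ subrounds of a level-$\ell$ round selects a child of that round's active node by an independent fair coin.

For each $L\in\{q,2q,\dots,Nq\}$, a *batch* of jobs arrives at the start of every level-$L$ round and departs at its end. The batch has total size $1/4$ originating at each cloud below the active node. All jobs have the same size and weight $a$, chosen in Section D.3.

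### D.2 Online Cost

**Lemma 7.** *Every online algorithm with headroom $\beta$ has $\mathbb E\,\mathcal N(\pi)\ge TN/36$.*

*Proof.* Let $z_t$ be the algorithm's load vector minus the load vector obtained by putting all running jobs at their origins. It has sum zero, and $z_0=0$.

Each placement, migration or departure changes $z_t$ by a term $a(\mathbf 1_k-\mathbf 1_l)$. For a departure, $k$ and $l$ are the job's origin and last cloud. The sum of $a\,d(k,l)$ over all terms is therefore at most $2\mathcal N(\pi)$. Define

$$F_\ell=\sum_t\ \sum_{v\text{ of height }\ell-1}|z_t(v)-z_{t-1}(v)|.$$

A term with $d(k,l)=\Delta_h$ contributes at most $2a$ to $F_\ell$ for $\ell\le h$, and nothing for $\ell>h$. Hence

$$\sum_\ell\Delta_\ell F_\ell\le2\cdot\tfrac98\cdot2\,\mathcal N(\pi)=\tfrac92\,\mathcal N(\pi).\tag{6}$$

Fix a slot $t$. Let $v_\ell$ be its active node of height $\ell$, and $v'_\ell$ the sibling of that node. Jobs of total size $N/4$ originate at $v_0$, whereas the load there is at most $\beta\le N/8$. Telescoping along the active path gives

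$$-\frac N8\ge z_t(v_0)=\sum_{\ell=1}^H2^{-\ell}\big(z_t(v_{\ell-1})-z_t(v'_{\ell-1})\big).\tag{7}$$

For each $\ell$, let $t'$ be the slot just before the current level-$(\ell-1)$ round. The coin that selects $v_{\ell-1}$ is independent of the pair $(z_{t'},v_\ell)$, so

$$\mathbb E\big[z_{t'}(v_{\ell-1})-z_{t'}(v'_{\ell-1})\big]=0.$$

Replacing $z_{t'}$ by $z_t$ changes this difference by at most the part of $F_\ell$ accrued during that round. The round has $T_{\ell-1}$ slots. Taking expectations in (7) and summing over $t$ thus yields

$$\frac{TN}8\le\sum_\ell2^{-\ell}T_{\ell-1}\,\mathbb EF_\ell=\sum_\ell\Delta_\ell\,\mathbb EF_\ell.$$

The lemma follows from (6). ∎

### D.3 Offline Cost

**Lemma 8.** *For a suitable $a$, every outcome of the coins has a feasible configuration, and $\mathbb E\,\mathcal N(\pi^*)\le300\,TN/\sqrt q$.*

*Proof.* For $m=1,\dots,q$, choose a positive rational $\eta_m$ with

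$$\frac1{m+500}\le\eta_m^2\le\frac2{m+500}.$$

*Strategy.* Consider a batch of level $L$. We move it only at the boundaries of rounds of levels $L-q,\dots,L$. At the start and end of each such round, the batch has the same amount $\theta/2$ on every cloud below the active node, for some $\theta\in(0,1)$. At level $L$, we have $\theta=1/2$.

Take a round of level $\ell=L-q+m$ with $m\ge1$. Call a child of its active node *busy* if it is selected in more subrounds than its sibling, breaking ties to the left. At the start of the round, move the amount $\eta_m\theta(1-\theta)/2$ from each cloud below the busy child to a distinct cloud below its sibling. Undo this at the end. A subround then has parameter

$$\theta'=\theta-s\,\eta_m\theta(1-\theta)\in(0,1),\tag{8}$$

where $s=1$ if it selects the busy child and $s=-1$ otherwise. The two transfers cost at most $\eta_m\theta\,T_{\ell-1}/2$, which is $\eta_m\theta/(2n_\ell)$ per slot of the round.

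In a round of level $L-q$, move the whole amount $\theta/2$ from each cloud below the active node to a distinct cloud below its sibling, and undo this at the end. This costs $\theta/2$ per slot.

*Feasibility.* No cloud holds more than one unit of a batch. In each slot, the level-$L$ batch lies below the active node of height $L$, but not below the active node of height $L-q$. Different batches thus use different clouds. All amounts come from a finite set of rationals, so we can choose $a$ to divide each of them.

*Expected cost.* Fix a slot, and let $\theta_m$ be the parameter of the level-$(L-q+m)$ round containing it. The sign $s$ that takes $\theta_m$ to $\theta_{m-1}$ depends only on the coins of that round's $n=n_{L-q+m}$ subrounds. It is therefore independent of $\theta_m$.

By symmetry among the subrounds, $\mathbb Es=\mathbb E|Z|/n$, where $Z$ is a sum of $n$ independent fair signs. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}$. Hence

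$$\mathbb Es\ge\frac1{\sqrt{3n}}\ge\sqrt{\frac8{m+500}}\ge2\eta_m.$$

Write $\eta=\eta_m$. From (8),

$$\frac{\theta'}{1-\theta'}=\frac\theta{1-\theta}\Big(1-\frac{s\eta}{1+s\eta\theta}\Big),\qquad
\mathbb E\Big[\frac s{1+s\eta\theta}\,\Big|\,\theta\Big]=\frac{\mathbb Es-\eta\theta}{1-\eta^2\theta^2}\ge\eta.$$

So the expected value of $\theta/(1-\theta)$ is multiplied by at most $1-\eta_m^2\le(m+499)/(m+500)$ in this step. It starts at $1$, and the product telescopes to

$$\mathbb E\theta_m\le\frac{m+500}{q+500}\qquad(0\le m\le q).$$

Finally, $n_{L-q+m}\ge(m+500)/26$. The expected cost per slot of the level-$L$ batches is thus at most

$$\frac{13}q\sum_{m=1}^q\eta_m+\frac{250}q\le\frac{26\sqrt2}{\sqrt q}+\frac{250}q\le\frac{300}{\sqrt q}.$$

Summing over the $N$ batch levels and the $T$ slots proves the lemma. ∎

### D.4 Completing the Proof

Average the competitive inequality over the random input and let $T\to\infty$. Lemmas 7 and 8 give

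$$\Gamma\ge\frac{\sqrt q}{10800}=\Omega\Big(\sqrt{(\log K)/\beta}\Big).$$

Departure times do not depend on the coins, so announcing them changes nothing.

Suppose the algorithm sees $w$ slots ahead. Replace each slot by a block of $w+1$ slots, with arrivals at the start of the block and departures at its end. The placement in the first slot of a block does not depend on the coins of later blocks. Lemma 7 applies to this subsequence of placements, whose cost is at most the algorithm's cost. The offline cost is unchanged.

For the line, map the cloud with binary address $(\omega_1,\dots,\omega_H)$ to the point $\sum_\ell\omega_\ell\Delta_\ell$, where $\omega_\ell$ is the branch taken at height $\ell$. This changes every distance by a factor between $7/8$ and $9/8$, so the same bound holds up to a constant. ∎
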